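\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{s_{\min}}

\title{Gradient Clipping Provably Trains\\ Deep Neural Networks of Almost Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that clipped gradient descent, with any clipping threshold, drives the squared loss of a deep network to zero at width $n^{1+o(1)}$, where $n$ is the number of samples. The network has fixed depth and an activation such as tanh, sigmoid, softplus or SiLU. All layers are trained from the standard Gaussian initialization, the labels are arbitrary and bounded, and the inputs are arbitrary unit vectors whose pairwise angles stay away from $0$ and $\pi$. For random inputs of dimension $n^{\Omega(1)}$, width $n\,\mathrm{polylog}\,n$ suffices. The earlier guarantee of Tucat et al.\ needs a regularizer $\delta>0$ and, with $L$ hidden layers, width of order at least $n^{3L+2}\delta^{-(6L+2)}$. Our bounds are new even for plain gradient descent, for which the comparable results known to us need at least quadratic width. The proof establishes the PL* condition on a ball of radius nearly the square root of the width, without requiring the tangent kernel to stay close to its initial value. We also show that this conclusion can fail at every width up to $n$.
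\end{abstract}

\section{Introduction}

Clipping the gradient is a routine safeguard in training neural networks \citep{pascanu,zhang}. Most of its theory either stops at stationary points or assumes a favourable loss landscape. \citet{tucat} obtained convergence to zero loss on deep networks. They put a floor $\delta$ under the clipping factor and appealed to the PL* condition, which \citet{liu} had verified near the initialization of wide networks.

Their theorem is expensive in two ways. The width it requires diverges as $\delta\to0$, so it says nothing about ordinary clipping. The width is also a polynomial in the sample size $n$ whose degree grows with the depth.

The second cost reflects a gap in the theory of gradient descent itself. Almost linear width is known to make the tangent kernel well conditioned \emph{at initialization} \citep{nmm,banerjee,karhadkar}. Keeping it so \emph{during training}, for a deep network with a standard initialization, has required quadratic width or more. In this work we remove the dependence on $\delta$, and we close this gap for common smooth activations.

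\subsection*{Summary of Results}

We study the algorithm of \citet{tucat}, now allowing both endpoints of the range of $\delta$.

\begin{definition}[$\delta$-GClip]
Given $\eta,\gamma>0$ and $\delta\in[0,1]$, the $\delta$-GClip iterates for a loss $\gL$ are
\[
w_{t+1}=w_t-h_t\nabla\gL(w_t),\qquad
h_t=\eta\min\Big\{1,\max\Big\{\delta,\frac{\gamma}{\norm{\nabla\gL(w_t)}}\Big\}\Big\},
\]
where $\gamma/0=\infty$. Thus $\delta=0$ is standard clipping and $\delta=1$ is gradient descent.
\end{definition}

Informally, Theorem~\ref{thm:main} says the following. \emph{On $n$ separated inputs, a deep network of width $n^{1+o(1)}$ is trained to zero loss at a geometric rate by $\delta$-GClip, for every $\gamma$ and $\delta$. Neither the width nor the eventual rate depends on these two parameters.} Theorem~\ref{thm:lower} shows that the exponent $1$ is optimal for any theorem that, like ours and that of Tucat et al., asserts PL* on a ball around the initialization containing a zero of the loss.

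Removing $\delta$ takes only a classical path-length argument. The main work concerns the width $m$. Training moves the weights by about $\sqrt n$, which moves each row of the Jacobian by about $\sqrt{n/m}$. The usual perturbation argument adds up these $n$ errors and therefore needs $m\gtrsim n^2$. We replace it with three steps.
\begin{enumerate}
\item A high-pass filter shows that, with probability $n^{-o(1)}$, the value of a random first-layer neuron at one input differs noticeably from any given small combination of its values at all inputs.
\item An anticoncentration inequality for Gaussian polynomials shows that enough neurons keep this property under \emph{every} weight perturbation of norm $n^{-o(1)}\sqrt m$.
\item A deterministic inequality turns this into a lower bound on the Jacobian of the second layer. The errors in the backpropagated vectors enter it only through their maximum over the samples.
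\end{enumerate}

\subsection*{Organization}
Section~\ref{sec:main} states the results and Section~\ref{sec:related} compares them with the literature. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:conc} lists what remains open. The lower bound is proved in Appendix~\ref{app:lower}.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $B(w_0,R)$ for a closed Euclidean ball. Also $\smin(A)=\min_{\norm v=1}\norm{Av}$, the entrywise product is $\circ$, and $A^{\circ q}$ is an entrywise power. The $e_i$ are the standard basis vectors and $Z$ is a standard normal variable.

\section{The Main Results}\label{sec:main}

\subsection{Convergence at Almost Linear Width}

\begin{definition}[$\mu$-PL* Condition]
A loss $\gL\ge0$ is $\mu$-PL* on a set if $\norm{\nabla\gL(w)}^2\ge\mu\gL(w)$ at each point $w$ of that set.
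\end{definition}

We use the network of \citet{liu} and \citet{tucat}, with a common hidden width and activation, and with the normalizing factors absorbed into the layer outputs.

\begin{definition}[Network and Loss]\label{def:net}
Let $n\ge2$, let $x_1,\dots,x_n\in\R^d$ be unit vectors with Gram matrix $G$, and let $y\in\R^n$ satisfy $\norm y\le Y\sqrt n$. The weights $w$ consist of $W^1\in\R^{m\times d}$, $W^2,\dots,W^L\in\R^{m\times m}$ and $W^{L+1}=a^\top\in\R^{1\times m}$. Put
\[
u_i^0=x_i,\qquad z_i^l=W^lu_i^{l-1}\ \ (l\le L+1),\qquad u_i^l=m^{-1/2}\sigma(z_i^l)\ \ (l\le L),\qquad f_i=\psi(z_i^{L+1}).
\]
Here $\sigma$ and $\psi$ have bounded Lipschitz derivatives, and $|\psi'|\ge\rho>0$. With $\gF=(f_1,\dots,f_n)$, the loss is $\gL(w)=\frac12\norm{\gF(w)-y}^2$ and the tangent kernel is $K(w)=D\gF(w)D\gF(w)^\top$. The initialization $w_0$ has independent $\mathcal N(0,1)$ entries.
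\end{definition}

The almost linear bounds use one or both of the following conditions.

\begin{assumption}\label{as:analytic}
$\sigma$ is not affine, and it extends holomorphically to a strip $\{|\mathrm{Im}\,z|<c\}$ on which $\sigma'$ is bounded.
\end{assumption}

\begin{assumption}\label{as:fourier}
For some $j\in\{1,2\}$ we have $\sigma^{(j)}(z)=\int_0^\infty\omega(\xi)\cos(\xi z)\,d\xi$, where $\omega$ is integrable and $\omega(\xi)\ge ce^{-C\xi}$ for some $c,C>0$.
\end{assumption}

Both conditions hold for the activations below, where $\omega_0(\xi)=\xi/\sinh(\pi\xi)$. GELU satisfies Assumption~\ref{as:analytic} only.
\[
\begin{array}{c|ccccc}
\sigma&\tanh&\text{sigmoid}&\arctan&\text{softplus}&\text{SiLU}\\ \hline
j&1&1&1&2&2\\
\omega&\xi/\sinh(\pi\xi/2)&\omega_0&e^{-\xi}&\omega_0&\omega_0-\xi\omega_0'\ \ (\ge\omega_0)
\end{array}
\]

\begin{theorem}[Clipping Trains Deep Nets of Almost Linear Width]\label{thm:main}
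There are constants $C_1,C_2$, depending only on $\sigma,\psi,L,Y$ and, in case (b), on $q_0$, with the following property. Let $\zeta\in(0,1)$ and $\Lambda=\log(en/\zeta)$, and suppose that one of these cases applies.
\begin{enumerate}
\item[(a)] $L\ge2$, Assumptions~\ref{as:analytic} and~\ref{as:fourier} hold, and $\ip{x_i}{x_{i'}}^2\le1-\kappa^2$ for all $i\ne i'$, where $\kappa>0$. With $\Gamma=\exp(\Lambda^{2/3}/\kappa)$,
\[
m\ge n\,\Gamma^{C_2}\qquad\text{and}\qquad\mu=\Gamma^{-C_1}.
\]
\item[(b)] Assumption~\ref{as:analytic} holds, $\lambda_{\min}(G^{\circ q_0})\ge\nu>0$ for some integer $q_0\ge1$, and
\[
m\ge\frac n\nu\Big(\log\frac{en}{\nu\zeta}\Big)^{C_2}\qquad\text{and}\qquad\mu=\nu\Big(\log\frac{en}{\nu\zeta}\Big)^{-C_1}.
\]
\item[(c)] $\lambda_0\in(0,1]$ is a given number, and
\[
m\ge C_2\frac{n^2}{\lambda_0^2}\Big(\log\frac{en}{\lambda_0\zeta}\Big)^2\qquad\text{and}\qquad\mu=\lambda_0/C_1.
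\]
\end{enumerate}
Then the following hold on an event of probability at least $1-\zeta$, provided in case (c) that also $\lambda_{\min}(K(w_0))\ge\lambda_0$.
\begin{enumerate}
\item[(i)] $\gL(w_0)\le C_1n\Lambda$, and $\gL$ is $\mu$-PL* on $B(w_0,R)$, where $R=4\sqrt{\gL(w_0)/\mu}$.
\item[(ii)] For all $0<\eta\le1/(C_1n\sqrt\Lambda)$, $\gamma>0$ and $\delta\in[0,1]$, the $\delta$-GClip iterates stay in $B(w_0,R)$ and converge to a zero of $\gL$. With $N=\lfloor R/(\eta\gamma)\rfloor$,
\begin{equation}\label{eq:rate}
\gL(w_t)\le\gL(w_0)\Big(1-\frac{\eta\delta\mu}2\Big)^{\min\{t,N\}}\Big(1-\frac{\eta\mu}2\Big)^{\max\{t-N,0\}}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\kappa$ and $\zeta$, the width in (a) is $n\exp(O(\log^{2/3}n))=n^{1+o(1)}$. No distribution is assumed on the inputs and the bound does not involve $d$. As an example, uniformly random inputs have $\kappa\ge1/2$ with high probability once $d\ge C\log n$. If $d\ge n^\varepsilon$, their inner products are $O(\sqrt{\log n/d})$ with high probability. Gershgorin's theorem then gives $\nu=1/2$ for $q_0>2/\varepsilon$ and large $n$, so the width in (b) is $n\,\mathrm{polylog}\,n$.

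Case (c) is a routine perturbation argument. We include it because it assumes only the kernel condition used by \citet{tucat}, so it covers data and activations outside (a) and (b).
\end{remark}

\subsection{Optimality of the Exponent}

Orthonormal inputs satisfy (a) with $\kappa=1$ and (b) with $\nu=q_0=1$. Even for them, the conclusion of Theorem~\ref{thm:main} fails when $m\le n$.

\begin{theorem}[Linear Width Is Necessary for a PL* Ball]\label{thm:lower}
Let $\sigma=\tanh$ and $\psi(z)=z$, and let the inputs be orthonormal. There are $Y$ and $C$, depending only on $L$, such that the following holds if $m\le n$ and $|y_i|=Y$ for all $i$. With probability at least $1-Ce^{-m}$, every ball centred at $w_0$ that contains a zero of $\gL$ also contains a critical point with positive loss. In particular, $\gL$ is not $\mu$-PL* on such a ball for any $\mu>0$.
\end{theorem}

This is a statement about the landscape. It does not say that the algorithm fails on narrower networks.

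\section{Related Works}\label{sec:related}

\paragraph{Literature Review of Gradient Clipping.}
\citet{zhang} and \citet{koloskova} analyse clipping under relaxed smoothness. \citet{lobanov} treat the stochastic case and model overparametrization by assuming a strong growth condition. The direct predecessor of our result is Theorem~2.1 of \citet{tucat}. For $\delta\in(0,1)$ it gives the rate $(1-\eta\delta\mu/2)^t$ when
\[
m=\tilde\Omega\Big(\frac{nR^{6L+2}}{(\lambda_0-\mu\rho^{-2})^2}\Big),\qquad
R=\frac{\eta\sqrt{2\beta\gL(w_0)}}{1-\sqrt{1-\eta\delta\mu/2}}\ge\frac{2\sqrt{2\beta\gL(w_0)}}{\delta\mu},
\]
where $\beta$ is the smoothness constant of the loss. The initial loss is typically of order $n$. So this width is of order $n^{3L+2}\delta^{-(6L+2)}$ even if $\beta,\lambda_0,\mu$ are treated as constants.

\paragraph{Review of Width Requirements for Gradient Descent.}
For deep smooth networks in the present parametrization, \citet{du} need width of order $n^4$, and \citet{huang} reduce this to $n^3$. \citet{nm} need a layer of width $n^2$ for pyramidal networks with LeCun's initialization. The recent analysis of Langevin dynamics by \citet{tsipory} also needs quadratic width. For deep ReLU networks on separated data, \citet{zou} need width $n^8$. Linear or smaller widths suffice for specially designed initializations \citep{nm,nguyen,bombari}. Polylogarithmic width suffices for classification under a margin assumption on the labels \citep{chen}.

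More is known for one hidden layer \citep{os20,song,polaczyk}. In particular, \citet{razborov} treats ReLU networks on random inputs with $n\le d^{O(1)}$. With equal learning rates he needs width $\max\{n,(n/d)^4\}$ up to logarithmic factors. He obtains almost linear width when the output layer is trained much faster.

\paragraph{Review of the PL* Condition and the Tangent Kernel.}
\citet{liu} derive PL* by showing that the kernel barely changes on a ball. \citet{nmm}, \citet{banerjee} and \citet{karhadkar} bound its least eigenvalue at almost linear width, but only at initialization. We know of no earlier bound at that width that holds for a deep network on a ball large enough to contain the training trajectory.

Several of our ingredients are borrowed. Path-length bounds under PL-type inequalities go back to {\L}ojasiewicz; see \citet{os19} and \citet{gupta}. Hermite expansions are combined with entrywise powers of $G$ in \citet{os20} and \citet{nm}. The reduction to first-layer features in case (b) appears in \citet{karhadkar}. \citet{razborov} uses kernel bounds that survive the deletion of neurons, and \citet{km15} bound singular values by small-ball estimates. The Gaussian conditioning in Lemma~\ref{lem:back} is a standard device \citep{arora}. Finally, we rely on the following result from pseudorandomness, which builds on an inequality of Kane.

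\begin{theorem}[{\citealp[Lemma 1.6 of the arXiv version]{kelley}}]\label{thm:km}
There is an absolute constant $C$ such that the following holds. Let $P:\R^d\to\R$ be a polynomial of degree at most $D$, let $g\sim\mathcal N(0,I_d)$, and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$,
\[
\norm{\nabla^kP(g)}_F\le\frac{CD^3}{\epsilon}\norm{\nabla^{k-1}P(g)}_F\qquad\text{for all }1\le k\le D,
\]
where $\nabla^kP$ is the tensor of partial derivatives of order $k$.
\end{theorem}

\section{Proof of the Main Result}\label{sec:proof}

In this section $c,C>0$ may change from line to line. They have the same dependencies as the constants of Theorem~\ref{thm:main}. Since $\Gamma\ge e$ and $\Lambda/\kappa\le\Gamma^2$, constants and powers of $\Lambda/\kappa$ can be absorbed into $\Gamma^C$.

The backpropagated vectors are $b_i^{L+1}=1$ and
\[
\beta_i^l=m^{-1/2}(W^{l+1})^\top b_i^{l+1},\qquad b_i^l=\sigma'(z_i^l)\circ\beta_i^l\qquad(1\le l\le L).
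\]
The chain rule gives $\nabla_{W^l}z_i^{L+1}=b_i^l(u_i^{l-1})^\top$. Let $U(W)\in\R^{m\times n}$ have columns $m^{-1/2}\sigma(Wx_i)$. For $v\in\R^n$ and $g\in\R^d$ put
\[
X_v(g)=\sum_iv_i\,\sigma(\ip g{x_i}).
\]
Then $\norm{U(W)v}^2$ is the average of $X_v^2$ over the rows of $W$. In probabilities, $g\sim\mathcal N(0,I_d)$.

\subsection{Preparatory Lemmas}

\begin{lemma}[Path Length]\label{lem:path}
Let $\gL$ be $\mu$-PL* on $B(w_0,R)$ with $R=4\sqrt{\gL(w_0)/\mu}$, and let $\eta\mu\le1$. Suppose that
\begin{equation}\label{eq:descent}
\gL(w-h\nabla\gL(w))\le\gL(w)-\tfrac h2\norm{\nabla\gL(w)}^2
\end{equation}
whenever $0\le h\le\eta$, $w\in B(w_0,R)$ and $\gL(w)\le\gL(w_0)$. Then for all $\gamma>0$ and $\delta\in[0,1]$, the $\delta$-GClip iterates stay in $B(w_0,R)$, satisfy \eqref{eq:rate}, and converge to a zero of $\gL$.
\end{lemma}

\begin{lemma}[Estimates for One Sample]\label{lem:basic}
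Let $m\ge C(n+\Lambda)$. With probability at least $1-\zeta/3$, we have $\gL(w_0)\le Cn\Lambda$, and the following hold on $B(w_0,\sqrt m)$ for all $i$ and $l$. The vectors $u_i^l$ and $b_i^l$ have norm at most $C$. As functions of $w$, $u_i^l$ is $C/\sqrt m$-Lipschitz and $b_i^l$ is $C$-Lipschitz. Moreover,
\begin{equation}\label{eq:bmove}
\norm{b_i^l(w)-b_i^l(w_0)}\le C\,\frac{\norm{w-w_0}}{R_m},\qquad\text{where }R_m=\sqrt{\frac m{\log(m/\zeta)}}.
\end{equation}
\end{lemma}

\begin{lemma}[One Random Neuron]\label{lem:small}
In case (a), there is $\alpha\in[\Gamma^{-C},1]$ such that
\[
\Pb\big(|X_{e_i-v}(g)|\ge\alpha\big)\ge\alpha\qquad\text{for all $i$ and all }\norm v\le\alpha.
\]
In case (b), every unit vector $v$ satisfies $\Pb\big(|X_v(g)|\ge\sqrt\nu\,(\log(en/\nu))^{-C}\big)\ge c$.
\end{lemma}

\begin{lemma}[Stability of the First Layer]\label{lem:robust}
Let Assumption~\ref{as:analytic} hold, let $\alpha,p\in(0,1]$, and put $H=\log(en/(\alpha p))$. Suppose that $\mathcal V\subset B(0,2)\subset\R^n$ and that $\Pb(|X_v(g)|\ge\alpha)\ge p$ for every $v\in\mathcal V$. If $m\ge CnH/p$, then with probability at least $1-2e^{-cpm}$,
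\[
\norm{U(W)v}\ge\frac{\alpha\sqrt p}{18}\qquad\text{for all }v\in\mathcal V\text{ and all $W$ with }\norm{W-W_0^1}_F\le cp^{3/2}H^{-5}\sqrt m.
\]
\end{lemma}

\begin{lemma}[Backpropagated Vectors at Initialization]\label{lem:back}
Let Assumption~\ref{as:analytic} hold and let $m\ge C(n+\Lambda)$. With probability at least $1-\zeta/3$, we have $\norm{b_i^l(w_0)}\ge c$ for all $i$ and $l$.

In case (a), if $m\ge n\Gamma^C$, then with probability at least $1-\zeta/3$ there is a matrix $\tilde B=[\tilde b_1,\dots,\tilde b_n]$ with
\[
\smin(\tilde B)\ge\Gamma^{-C}\qquad\text{and}\qquad\max_i\norm{b_i^2(w_0)-\tilde b_i}\le C\sqrt{(n+\Lambda)/m}.
\]
\end{lemma}

\begin{lemma}[A Stable Bound for Sums of Rank-One Matrices]\label{lem:rankone}
Let $U=[u_1,\dots,u_n]$ satisfy
\begin{equation}\label{eq:leverage}
\norm{U(e_i-v)}^2+\norm v^2\ge\theta^2\qquad\text{for all $i$ and all }v\in\R^n.
\end{equation}
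Let $\tilde B=[\tilde b_1,\dots,\tilde b_n]$ and suppose that $\max_i\norm{b_i-\tilde b_i}\le\epsilon$. Then for all $v\in\R^n$,
\[
\Big\lVert\sum_iv_ib_iu_i^\top\Big\rVert_F\ge\big(\theta\,\smin(\tilde B)-\epsilon\big)\norm v.
\]
\end{lemma}

These lemmas are proved in Subsection~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We choose $C_1$ large in terms of the constants in the lemmas, and then $C_2$ large in terms of $C_1$. We work on the event of Lemma~\ref{lem:basic}. In cases (a) and (b) we also use one event from Lemma~\ref{lem:robust} and one from Lemma~\ref{lem:back}. At the stated widths, each of these three events fails with probability at most $\zeta/3$.

Let $J(w)$ be the matrix with columns $\nabla z_i^{L+1}(w)$. Then $\nabla\gL=Jv$ for $v_i=\psi'(z_i^{L+1})(f_i-y_i)$, and so
\begin{equation}\label{eq:pl}
\norm{\nabla\gL(w)}^2\ge2\rho^2\smin(J(w))^2\,\gL(w).
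\end{equation}
Keeping only the coordinates of $W^2$ gives, for every $v$,
\begin{equation}\label{eq:block}
\norm{J(w)v}\ge\Big\lVert\sum_iv_i\,b_i^2(w)\,u_i^1(w)^\top\Big\rVert_F.
\end{equation}

\emph{Claim (i) in case (a).} Take $\alpha$ from Lemma~\ref{lem:small}. Apply Lemma~\ref{lem:robust} with $p=\alpha$ and $\mathcal V=\{e_i-v:i\le n,\ \norm v\le\alpha\}$. It shows that $U(W^1)$ satisfies \eqref{eq:leverage} with $\theta=\alpha^{3/2}/18$ throughout $B(w_0,\Gamma^{-C}\sqrt m)$. Indeed, the first term of \eqref{eq:leverage} is at least $\theta^2$ when $\norm v\le\alpha$, and the second is at least $\theta^2$ otherwise.

Take $\tilde B$ from Lemma~\ref{lem:back}, so that $\theta\smin(\tilde B)\ge\Gamma^{-C}$. By \eqref{eq:bmove},
\[
\max_i\norm{b_i^2(w)-\tilde b_i}\le C\sqrt{(n+\Lambda)/m}+C\norm{w-w_0}/R_m.
\]
This is at most $\theta\smin(\tilde B)/2$ on $B(w_0,\Gamma^{-C'}R_m)$, for a large constant $C'$ and large $C_2$. On that ball, Lemma~\ref{lem:rankone} and \eqref{eq:block} give $\smin(J)\ge\Gamma^{-C}$, and \eqref{eq:pl} gives $\mu$-PL*.

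It remains to compare radii. We have $R^2\le Cn\Lambda\Gamma^{C_1}$. Since $R_m$ increases with $m$, we also have $R_m^2\ge n\Gamma^{C_2}/(\Lambda+C_2\log\Gamma)$. Hence $R\le\Gamma^{-C'}R_m$ for large $C_2$.

\emph{Claim (i) in case (b).} Put $H_0=\log(en/(\nu\zeta))\ge\log(2e)>1$. Apply Lemmas~\ref{lem:small} and~\ref{lem:robust} with $\mathcal V$ the unit sphere, and combine Lemma~\ref{lem:back} with \eqref{eq:bmove}. For a large constant $C'$, they give on $B(w_0,H_0^{-C'}R_m)$ that
\[
\smin(U(W^1))\ge\sqrt\nu H_0^{-C}\qquad\text{and}\qquad\min_i\norm{b_i^2(w)}\ge c.
\]
The right side of \eqref{eq:block} is at least $\smin(U(W^1))\min_i\norm{b_i^2(w)}\norm v$. So \eqref{eq:pl} gives $\mu$-PL* on this ball. Finally $R^2\le C(n/\nu)H_0^{C_1+1}$, while $R_m^2\ge(n/\nu)H_0^{C_2-1}/(1+C_2)$. Hence $R\le H_0^{-C'}R_m$ for large $C_2$.

\emph{Claim (i) in case (c).} Since $\psi'$ is bounded, $\smin(J(w_0))\ge c\sqrt{\lambda_0}$. Lemma~\ref{lem:basic} gives $\norm{J(w)-J(w_0)}\le C\sqrt n\norm{w-w_0}/R_m$. So \eqref{eq:pl} gives $\mu$-PL* on a ball of radius $c\sqrt{\lambda_0/n}\,R_m$. This radius exceeds $R\le C\sqrt{C_1n\Lambda/\lambda_0}$ for large $C_2$.

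\emph{Claim (ii).} In each case $R+1\le\sqrt m$. By Lemma~\ref{lem:basic}, on $B(w_0,\sqrt m)$ each $\nabla f_i$ is bounded by $C$ and is $C$-Lipschitz. Let $w,w'$ lie in this ball, with $\gL(w)\le\gL(w_0)$. Then $\norm{\nabla\gL(w)}\le Cn\sqrt\Lambda$. Also
\[
\nabla\gL(w')-\nabla\gL(w)=D\gF(w')^\top\big(\gF(w')-\gF(w)\big)+\big(D\gF(w')-D\gF(w)\big)^\top\big(\gF(w)-y\big)
\]
has norm at most $Cn\sqrt\Lambda\norm{w'-w}$. Now let $w\in B(w_0,R)$ and $h\le\eta\le1/(C_1n\sqrt\Lambda)$. The step from $w$ has length at most $1$, and integrating the last bound along it gives \eqref{eq:descent}. Since $\eta\mu\le1$, Lemma~\ref{lem:path} completes the proof.
\end{proof}

\subsection{Proofs of the Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Write $\gL_t=\gL(w_t)$. If $\gL_t=0$, the iterates stop moving. Otherwise, suppose that $w_t\in B(w_0,R)$ and $\gL_t\le\gL_0$. By \eqref{eq:descent} and PL*,
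\[
\sqrt{\gL_t}-\sqrt{\gL_{t+1}}\ge\frac{h_t\norm{\nabla\gL(w_t)}^2}{4\sqrt{\gL_t}}\ge\frac{\sqrt\mu}4\norm{w_{t+1}-w_t}.
\]
By induction and telescoping, the whole path has length at most $R$. It therefore stays in the ball and converges.

The same two inequalities give $\gL_{t+1}\le(1-h_t\mu/2)\gL_t$, and always $h_t\ge\eta\delta$. A step with $h_t<\eta$ has length at least $\eta\gamma$, so there are at most $N$ such steps. This proves \eqref{eq:rate}, and hence $\gL_t\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Except with probability $(n+L)e^{-m/2}$,
\begin{equation}\label{eq:norms}
\norm{W_0^1x_i}\le3\sqrt m\ \ \text{for all }i,\qquad\norm{W_0^l}\le3\sqrt m\ \ \text{for }2\le l\le L+1.
\end{equation}
On $B(w_0,\sqrt m)$ these bounds hold with $4$ in place of $3$. Induction over the layers gives $\norm{u_i^l},\norm{\beta_i^l},\norm{b_i^l}\le C$. It also shows that $z_i^l$ is $C$-Lipschitz and that $u_i^l$ is $C/\sqrt m$-Lipschitz. Since $\sigma'$ is bounded and Lipschitz,
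\begin{equation}\label{eq:recur}
\norm{b_i^l(w)-b_i^l(w')}\le C\norm{b_i^{l+1}(w)-b_i^{l+1}(w')}+C\big(m^{-1/2}+\norm{\beta_i^l(w')}_\infty\big)\norm{w-w'}.
\end{equation}
Thus $b_i^l$ is $C$-Lipschitz.

Unrolling the definition of $\beta_i^l$ gives
\begin{equation}\label{eq:linear}
\beta_i^l(w_0)=m^{-1/2}M_i^l\,a_0.
\end{equation}
The matrix $M_i^l$ depends only on $W_0^1,\dots,W_0^L$, and it has norm at most $C$ when these satisfy \eqref{eq:norms}. Condition on such hidden weights. Each coordinate of $\beta_i^l(w_0)$ is then a centred Gaussian of variance at most $C/m$, and $z_i^{L+1}(w_0)$ is one of variance at most $C$. By a union bound, except with probability $\zeta/6$, we have $\norm{\beta_i^l(w_0)}_\infty\le C/R_m$ and $|z_i^{L+1}(w_0)|\le C\sqrt\Lambda$ for all $i,l$. The first bound and \eqref{eq:recur} with $w'=w_0$ give \eqref{eq:bmove}. The second gives $\gL(w_0)\le Cn\Lambda$.
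\end{proof}

\paragraph{Two Consequences of the Assumptions}
Under Assumption~\ref{as:analytic} there is a constant $r_0>0$ with the following property. For every $A\ge1$ and integer $D\ge1$, some real polynomial $Q$ of degree at most $D$ satisfies
\begin{equation}\label{eq:approx}
|\sigma-Q|\le CA^2e^{-cD/A}\qquad\text{on }[-A,A]\cup\{z\in\mathbb C:|z|\le r_0\}.
\end{equation}
To see this, note that $\sigma(A\,\cdot)$ is holomorphic and bounded by $CA$ inside the Bernstein ellipse of parameter $\varrho=1+c/A$. Its $k$th Chebyshev coefficient is therefore at most $CA\varrho^{-k}$ in modulus \citep[Theorem 8.1]{trefethen}. Inside the ellipse of parameter $\sqrt\varrho$, the $k$th Chebyshev polynomial is bounded by $\varrho^{k/2}$. That ellipse contains $[-1,1]$ and a disc of radius $r_0/A$ about $0$. Truncating the series gives \eqref{eq:approx}. Given $Q$, we write
\[
P_v(g)=\sum_iv_i\,Q(\ip g{x_i}).
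\]

Next, let $\mathrm{He}_q$ be the monic Hermite polynomials and put $\hat\sigma_q(r)=\E[\sigma(rZ)\mathrm{He}_q(Z)]/\sqrt{q!}$. Recall that $\E[\mathrm{He}_q(Z)\mathrm{He}_{q'}(Z')]=q!\,\varrho^q\mathbf 1_{q=q'}$ when $Z,Z'$ are standard and jointly normal with correlation $\varrho$. Under Assumption~\ref{as:fourier}, uniformly for $r$ in a fixed compact subset of $(0,\infty)$,
\begin{equation}\label{eq:hermite}
|\hat\sigma_q(r)|\ge e^{-C\sqrt q}\qquad\text{for all }q\ge j\text{ with }q\equiv j\pmod2.
\end{equation}
Indeed, Gaussian integration by parts and the identity $\E[e^{\mathrm itZ}\mathrm{He}_k(Z)]=(\mathrm it)^ke^{-t^2/2}$ give
\[
|\hat\sigma_q(r)|=\frac{r^j}{\sqrt{q!}}\int_0^\infty(r\xi)^{q-j}e^{-r^2\xi^2/2}\omega(\xi)\,d\xi.
\]
Restricting the integral to $r\xi\in[\sqrt q,\sqrt q+1]$ and using $q!\le q^{q+1/2}e^{1-q}$ proves \eqref{eq:hermite}.

\paragraph{Proofs for the First Layer}

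\begin{proof}[Proof of Lemma~\ref{lem:small}, case (a)]
Choose an integer $k\equiv j\pmod2$ with $\Lambda/\kappa\le k\le\Lambda/\kappa+2$. Let $g'$ be an independent copy of $g$, and set
\[
g_t=g\cos\frac{\pi t}k+g'\sin\frac{\pi t}k,\qquad\phi_i=\frac1{2k}\sum_{t=0}^{2k-1}(-1)^t\sigma(\ip{g_t}{x_i}).
\]
Each $g_t$ is a standard Gaussian vector. We first show that the $\phi_i$ are almost orthogonal and not too small.

The correlation of $\ip{g_t}{x_i}$ and $\ip{g_{t'}}{x_{i'}}$ is $G_{ii'}\cos(\pi(t-t')/k)$. The Hermite expansion therefore gives
\[
\E[\phi_i\phi_{i'}]=\sum_{q\ge0}\hat\sigma_q(1)^2\,G_{ii'}^q\,p_q,\qquad p_q=\frac1{2k}\sum_{t=0}^{2k-1}(-1)^t\cos^q\frac{\pi t}k.
\]
Let $\mathcal S_q$ be a sum of $q$ independent uniform signs. Since $\cos^q\vartheta=\E e^{\mathrm i\vartheta\mathcal S_q}$, we have $p_q=\Pb(\mathcal S_q\equiv k\bmod 2k)$. Thus $p_0=0$, and Hoeffding's inequality gives $p_q\le2e^{-k^2/(2q)}$. For $i\ne i'$ and $q\ge1$,
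\[
|G_{ii'}|^qp_q\le2\exp\Big(-\frac{q\kappa^2}2-\frac{k^2}{2q}\Big)\le2e^{-k\kappa}\le\frac2n.
\]
So the matrix $(\E[\phi_i\phi_{i'}])$ has off-diagonal entries of size at most $C/n$, and its diagonal entries are at most $C$. Hence
\begin{equation}\label{eq:bessel}
\E\Big(\sum_iv_i\phi_i\Big)^2\le C\norm v^2\qquad\text{for all }v\in\R^n.
\end{equation}

Let $s^2=\E\phi_i^2$, which does not depend on $i$. Choose $q\equiv k\pmod2$ with $k^{4/3}\le q\le k^{4/3}+2$. The entropy bound for binomial coefficients gives $p_q\ge\Pb(\mathcal S_q=k)\ge e^{-k^2/q}/(q+1)$. With \eqref{eq:hermite}, this yields
\[
s^2\ge\hat\sigma_q(1)^2p_q\ge e^{-Ck^{2/3}}\ge\Gamma^{-C}.
\]

By convexity, $\E\phi_i^4\le\E\sigma(Z)^4\le C$. The Paley--Zygmund inequality then gives $\Pb(|\phi_i|\ge s/2)\ge c_1s^4$ for a constant $c_1>0$. If $\norm v\le c_2s^3$ with $c_2$ a small constant, then \eqref{eq:bessel} and Chebyshev's inequality give $\Pb(|\sum_{i'}v_{i'}\phi_{i'}|\ge s/4)\le c_1s^4/2$. So with probability at least $c_1s^4/2$,
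\[
\frac s4\le\Big|\phi_i-\sum_{i'}v_{i'}\phi_{i'}\Big|=\Big|\frac1{2k}\sum_t(-1)^tX_{e_i-v}(g_t)\Big|\le\max_t|X_{e_i-v}(g_t)|.
\]
A union bound over the $2k$ values of $t$ gives $\Pb(|X_{e_i-v}(g)|\ge s/4)\ge c_1s^4/(4k)$. Take $\alpha=\min\{1,\,s/4,\,c_2s^3,\,c_1s^4/(4k)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}, case (b)]
A polynomial with bounded derivative is affine, so $\sigma$ is not a polynomial. By analyticity, there are $c_0>0$ and an interval $I\subset[-r_0/2,r_0/2]$ such that $|\sigma^{(q_0)}|\ge2c_0$ on $I$ and $p_*=\Pb(Z\in I)>0$.

Put $H=\log(en/\nu)$. Choose $A=C\sqrt H$ so that $\max_i|\ip g{x_i}|\le A$ except with probability $p_*/8$. Take $Q$ from \eqref{eq:approx} with $D=\lceil C'H^{3/2}\rceil$, where $C'$ is large. By Cauchy's estimate, $|Q^{(q_0)}|\ge c_0$ on $I$.

The variable $\Xi=\sum_iv_i^2\mathbf 1\{\ip g{x_i}\in I\}$ lies in $[0,1]$ and has mean $p_*$. So $\Xi\ge p_*/2$ with probability at least $p_*/2$. The tensors $x_i^{\otimes q_0}$ have Gram matrix $G^{\circ q_0}$, and hence
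\[
\norm{\nabla^{q_0}P_v(g)}_F^2=\Big\lVert\sum_iv_iQ^{(q_0)}(\ip g{x_i})\,x_i^{\otimes q_0}\Big\rVert_F^2\ge\nu c_0^2\,\Xi.
\]
Apply Theorem~\ref{thm:km} with $\epsilon=p_*/8$. With probability at least $p_*/4$ we have both
\[
|P_v(g)|\ge c\sqrt\nu D^{-3q_0}\qquad\text{and}\qquad|X_v(g)-P_v(g)|\le C\sqrt nA^2e^{-cD/A}.
\]
For large $C'$ the second bound is at most half the first, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Choose $A=C\sqrt H$ so that $\max_i|\ip g{x_i}|\le A-1$ except with probability $p/4$. By \eqref{eq:approx}, some $Q$ of degree at most $D=\lceil CH^{3/2}\rceil$ satisfies $|\sigma-Q|\le\alpha/(20\sqrt n)$ on $[-A,A]$.

Fix $v\in\mathcal V$. With probability at least $p/2$, three things hold: $|X_v(g)|\ge\alpha$, $\max_i|\ip g{x_i}|\le A-1$, and the conclusion of Theorem~\ref{thm:km} for $P_v$ with $\epsilon=p/4$. The last of these gives $\norm{\nabla^kP_v(g)}_F\le(3\tau)^{-k}|P_v(g)|$ for all $k$, where $\tau=cpD^{-3}\le1$. For \emph{every} $\Delta$ with $\norm\Delta\le\tau$, Taylor's formula then gives
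\[
|P_v(g+\Delta)-P_v(g)|\le(e^{1/3}-1)|P_v(g)|\le\tfrac12|P_v(g)|.
\]
On $B(g,\tau)$ we also have $|X_v-P_v|\le\norm v_1\,\alpha/(20\sqrt n)\le\alpha/10$. Therefore
\begin{equation}\label{eq:robust}
\inf_{\norm\Delta\le\tau}|X_v(g+\Delta)|\ge\frac12\cdot\frac{9\alpha}{10}-\frac\alpha{10}\ge\frac\alpha3.
\end{equation}

By Chernoff's bound, at least $pm/4$ rows of $W_0^1$ satisfy \eqref{eq:robust}, except with probability $e^{-pm/16}$. If $\norm{W-W_0^1}_F\le\tau\sqrt{pm/8}$, then at most $pm/8$ rows move by more than $\tau$. So for all such $W$ at once,
\[
\norm{U(W)v}\ge\sqrt{p/8}\cdot\alpha/3\ge\alpha\sqrt p/9.
\]
The radius $\tau\sqrt{pm/8}$ is at least the one in the statement.

Finally we make the bound uniform in $v$. Except with probability $e^{-m}$, we have $\norm{W_0^1x_i}\le3\sqrt m$ for all $i$, and then $\norm{U(W)}\le C\sqrt n$ for all these $W$. The set $\mathcal V$ contains a net of mesh $c\alpha\sqrt{p/n}$ with at most $e^{CnH}$ points. Since $m\ge CnH/p$ with a large constant, the union bound over this net fails with probability at most $e^{-pm/32}$. Passing from the net to $\mathcal V$ loses at most $\alpha\sqrt p/18$.
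\end{proof}

\paragraph{Proofs for the Second Layer}
We use two standard matrix inequalities. Schur's inequality states that $\lambda_{\min}(A\circ A')\ge\lambda_{\min}(A)\min_iA'_{ii}$ for positive semidefinite $A,A'$. The matrix Chernoff bound \citep{tropp} concerns independent positive semidefinite $n\times n$ matrices $A_k$ of norm at most $M$. With $\lambda=\lambda_{\min}(\sum_k\E A_k)$, it states that $\Pb(\lambda_{\min}(\sum_kA_k)\le\lambda/2)\le ne^{-\lambda/(8M)}$.

\begin{proof}[Proof of Lemma~\ref{lem:back}]
All quantities are evaluated at $w_0$. We intersect $O(L)$ events, one of which is \eqref{eq:norms}. With suitable constants, each fails with probability at most $c\zeta/L$.

\emph{Step 1: forward norms.} Given $r=\norm{u_i^{l-1}}$, the number $\norm{u_i^l}^2$ is an average of $m$ independent copies of $\sigma(rZ)^2$. Both $\E\sigma(rZ)^2$ and $\E\sigma'(rZ)^2$ are positive and continuous in $r>0$. Bernstein's inequality and induction give $c\le\norm{u_i^l}\le C$ for all $i,l$.

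\emph{Step 2: decoupling.} Fix $l\le L$. Let $\Pi$ be the orthogonal projection onto the span of $u_1^l,\dots,u_n^l$, and let $W'$ be an independent copy of $W^{l+1}$. Put
\[
\tilde W=W^{l+1}(I-\Pi)+W'\Pi,\qquad\tilde b_i^l=m^{-1/2}\sigma'(z_i^l)\circ\big(\tilde W^\top b_i^{l+1}\big).
\]
Let $\mathcal G_l$ be the $\sigma$-field generated by $W^{l+1}\Pi$ and all layers other than $W^{l+1}$. Then $z_i^l$ and $b_i^{l+1}$ are $\mathcal G_l$-measurable, and $\tilde W$ is a standard Gaussian matrix independent of $\mathcal G_l$. By \eqref{eq:linear},
\[
b_i^l-\tilde b_i^l=m^{-1/2}\sigma'(z_i^l)\circ\big(\Pi M_i^la-\Pi W'^\top b_i^{l+1}\big).
\]
The vector $\Pi M_i^la$ is centred Gaussian given the hidden weights, and $\Pi W'^\top b_i^{l+1}$ is centred Gaussian given $w_0$. When the conditioning weights satisfy \eqref{eq:norms}, both covariances have rank at most $n$ and norm at most $C$. Gaussian concentration gives
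\begin{equation}\label{eq:decouple}
\max_i\norm{b_i^l-\tilde b_i^l}\le C\sqrt{(n+\Lambda)/m}.
\end{equation}

Next, $\norm{\tilde b_i^l}^2=\norm{b_i^{l+1}}^2\cdot\frac1m\sum_k\sigma'((z_i^l)_k)^2\chi_k^2$, where the $\chi_k$ are independent standard normals that are independent of $\mathcal G_l$. By Step 1 and Bernstein's inequality, the average is at least $c$. Starting from $b_i^{L+1}=1$ and using \eqref{eq:decouple}, downward induction gives $\norm{b_i^l}\ge c$. This is the first claim.

\emph{Step 3: the derivatives in the second layer.} Now assume case (a). By Bernstein's inequality, each $\ip{u_i^1}{u_{i'}^1}$ is within $C\sqrt{\Lambda/m}$ of its mean $\sum_q\hat\sigma_q(1)^2G_{ii'}^q$. For $i=i'$ this mean is $\E\sigma(Z)^2$. For $i\ne i'$ its modulus is at most
\[
\E\sigma(Z)^2-\hat\sigma_j(1)^2(1-|G_{ii'}|)\le\E\sigma(Z)^2-c\kappa^2.
\]
Let $r_i=\norm{u_i^1}$, and let $\Theta$ be the Gram matrix of the vectors $u_i^1/r_i$. Since $m\ge n\Gamma^C$, the off-diagonal entries of $\Theta$ have modulus at most $1-c\kappa^2$. By Gershgorin's theorem there is $q\equiv j\pmod2$ with $2\le q\le C\Lambda/\kappa^2$ and $\Theta^{\circ(q-1)}\succeq I/2$.

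Let $S$ have columns $m^{-1/2}\sigma'(z_i^2)$. The normalized Hermite coefficient of degree $q-1$ of $\sigma'(r\,\cdot)$ is $\sqrt q\,\hat\sigma_q(r)/r$. Each degree contributes a positive semidefinite matrix to $\E[S^\top S\mid W^1]$. Keeping only degree $q-1$ and using \eqref{eq:hermite}, we get
\[
\lambda_{\min}\big(\E[S^\top S\mid W^1]\big)\ge\frac12\min_i\frac{q\,\hat\sigma_q(r_i)^2}{r_i^2}\ge e^{-C\sqrt\Lambda/\kappa}\ge\Gamma^{-C}.
\]
Given $W^1$, the rows of $S$ are independent and have squared norm at most $Cn/m$. The matrix Chernoff bound gives $\lambda_{\min}(S^\top S)\ge\Gamma^{-C}$.

\emph{Step 4: the matrix $\tilde B$.} Let $\tilde B=[\tilde b_1^2,\dots,\tilde b_n^2]$, and let $B_3=[b_1^3,\dots,b_n^3]$. Condition on $\mathcal G_2$, on the $\mathcal G_2$-measurable event that Step 3 holds and $c\le\norm{b_i^3}\le C$ for all $i$. The rows $\xi_k\in\R^n$ of $\tilde B$ are independent centred Gaussian vectors with $\E\norm{\xi_k}^2\le Cn/m$. By Schur's inequality,
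\[
\sum_k\E\,\xi_k\xi_k^\top=(S^\top S)\circ(B_3^\top B_3)\succeq\Gamma^{-C}I.
\]
Let $M=12\max_k\E\norm{\xi_k}^2$, so that $\Pb(\norm{\xi_k}^2>M)\le1/12$. For every $v$, the Cauchy--Schwarz inequality and the Gaussian fourth moment give
\[
\E\big[\ip{\xi_k}v^2\,\mathbf 1\{\norm{\xi_k}^2>M\}\big]\le\tfrac12\E\ip{\xi_k}v^2.
\]
So truncation loses at most half of the expectation. The matrix Chernoff bound, applied to $\xi_k\xi_k^\top\mathbf 1\{\norm{\xi_k}^2\le M\}$, gives $\smin(\tilde B)\ge\Gamma^{-C}$. Together with \eqref{eq:decouple}, this is the second claim. The existence of such a matrix is a property of $w_0$ alone, so the auxiliary matrices $W'$ can be integrated out.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rankone}]
Let $T=(I+UU^\top)^{-1/2}$. Then $\norm T\le1$ and $\norm{U^\top T}\le1$. The formula for the optimal value of ridge regression gives
\[
\norm{Tu_i}^2=u_i^\top(I+UU^\top)^{-1}u_i=\min_{v'}\big(\norm{u_i-Uv'}^2+\norm{v'}^2\big)\ge\theta^2.
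\]
With $V=\mathrm{diag}(v)$ and $B=[b_1,\dots,b_n]$,
\[
\norm{BVU^\top}_F\ge\norm{BVU^\top T}_F\ge\smin(\tilde B)\norm{VU^\top T}_F-\norm{(B-\tilde B)V}_F\norm{U^\top T}.
\]
Here $\norm{VU^\top T}_F^2=\sum_iv_i^2\norm{Tu_i}^2\ge\theta^2\norm v^2$, and $\norm{(B-\tilde B)V}_F\le\epsilon\norm v$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Standard clipping, regularized clipping and plain gradient descent all train deep smooth networks on separated data at width $n^{1+o(1)}$. This exponent cannot be lowered by any argument that needs PL* on a ball around the initialization containing a zero of the loss.

Several limitations remain. The depth is fixed, and we have not tracked how the constants grow with it. The width in case (a) is exponential in $1/\kappa$, so (b) or (c) is preferable when two inputs are nearly parallel. Our stability argument uses analyticity and does not cover ReLU. We have also treated only full gradients and the squared loss. Mini-batch clipping and cross-entropy at almost linear width are natural next questions.

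\begin{thebibliography}{99}\small

\bibitem[Arora et~al.(2019)]{arora} S.~Arora, S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov and R.~Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.

\bibitem[Banerjee et~al.(2023)]{banerjee} A.~Banerjee, P.~Cisneros-Velarde, L.~Zhu and M.~Belkin. Neural tangent kernel at initialization: linear width suffices. \emph{UAI}, 2023.

\bibitem[Bombari et~al.(2022)]{bombari} S.~Bombari, M.~H.~Amani and M.~Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.

\bibitem[Chen et~al.(2021)]{chen} Z.~Chen, Y.~Cao, D.~Zou and Q.~Gu. How much over-parameterization is sufficient to learn deep ReLU networks? \emph{ICLR}, 2021.

\bibitem[Du et~al.(2019)]{du} S.~Du, J.~Lee, H.~Li, L.~Wang and X.~Zhai. Gradient descent finds global minima of deep neural networks. \emph{ICML}, 2019.

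\bibitem[Gupta et~al.(2021)]{gupta} C.~Gupta, S.~Balakrishnan and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{JMLR}, 2021.

\bibitem[Huang and Yau(2020)]{huang} J.~Huang and H.-T.~Yau. Dynamics of deep neural networks and neural tangent hierarchy. \emph{ICML}, 2020.

\bibitem[Karhadkar et~al.(2024)]{karhadkar} K.~Karhadkar, M.~Murray and G.~Mont\'ufar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.

\bibitem[Kelley and Meka(2022)]{kelley} Z.~Kelley and R.~Meka. Random restrictions and PRGs for PTFs in Gaussian space. \emph{CCC}, 2022. arXiv:2103.14134.

\bibitem[Koloskova et~al.(2023)]{koloskova} A.~Koloskova, H.~Hendrikx and S.~Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. \emph{ICML}, 2023.

\bibitem[Koltchinskii and Mendelson(2015)]{km15} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{IMRN}, 2015.

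\bibitem[Liu et~al.(2022)]{liu} C.~Liu, L.~Zhu and M.~Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Appl.\ Comput.\ Harmon.\ Anal.}, 2022.

\bibitem[Lobanov and Koloskova(2026)]{lobanov} A.~Lobanov and A.~Koloskova. Avoiding bias in clipped SGD for overparameterized models under generalized smoothness. arXiv:2605.14800, 2026.

\bibitem[Nguyen(2021)]{nguyen} Q.~Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. \emph{ICML}, 2021.

\bibitem[Nguyen and Mondelli(2020)]{nm} Q.~Nguyen and M.~Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. \emph{NeurIPS}, 2020.

\bibitem[Nguyen et~al.(2021)]{nmm} Q.~Nguyen, M.~Mondelli and G.~Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. \emph{ICML}, 2021.

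\bibitem[Oymak and Soltanolkotabi(2019)]{os19} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? \emph{ICML}, 2019.

\bibitem[Oymak and Soltanolkotabi(2020)]{os20} S.~Oymak and M.~Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. \emph{IEEE J.\ Sel.\ Areas Inf.\ Theory}, 2020.

\bibitem[Pascanu et~al.(2013)]{pascanu} R.~Pascanu, T.~Mikolov and Y.~Bengio. On the difficulty of training recurrent neural networks. \emph{ICML}, 2013.

\bibitem[Polaczyk and Cyranka(2022)]{polaczyk} B.~Polaczyk and J.~Cyranka. Improved overparametrization bounds for global convergence of stochastic gradient descent for shallow neural networks. arXiv:2201.12052, 2022.

\bibitem[Razborov(2022)]{razborov} A.~Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323, 2022.

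\bibitem[Song et~al.(2021)]{song} C.~Song, A.~Ramezani-Kebrya, T.~Pethick, A.~Eftekhari and V.~Cevher. Subquadratic overparameterization for shallow neural networks. \emph{NeurIPS}, 2021.

\bibitem[Trefethen(2013)]{trefethen} L.~N.~Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem[Tropp(2012)]{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.}, 2012.

\bibitem[Tsipory et~al.(2026)]{tsipory} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

\bibitem[Tucat et~al.(2024)]{tucat} M.~Tucat, A.~Mukherjee, P.~Sen, M.~Sun and O.~Rivasplata. Regularized gradient clipping provably trains wide and deep neural networks. arXiv:2404.08624, 2024.

\bibitem[Zhang et~al.(2020)]{zhang} J.~Zhang, T.~He, S.~Sra and A.~Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. \emph{ICLR}, 2020.

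\bibitem[Zou and Gu(2019)]{zou} D.~Zou and Q.~Gu. An improved analysis of training over-parameterized deep neural networks. \emph{NeurIPS}, 2019.

\end{thebibliography}

\appendix

\section{A Proof of the Lower Bound on the Width}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, constants depend only on $L$ and not on $Y$. We find a constant $C_3$ such that $B(w_0,C_3\sqrt m)$ contains a critical point with positive loss but no zero of $\gL$. Any concentric ball containing a zero is then larger, so it contains that critical point too.

\emph{A nearby critical point.} Condition on $W_0^1,\dots,W_0^{L-1}$ and put
\[
X(g)=\sum_iy_i\tanh\ip g{u_i^{L-1}(w_0)}.
\]
This function is odd and continuous. So $\{X\ge0\}$ and $\{X\le0\}$ both have Gaussian measure at least $1/2$, and any ball meeting both contains a zero of $X$. By Gaussian isoperimetry, the distance $\Delta(g)$ from a standard Gaussian vector $g$ to $\{X=0\}$ satisfies $\Pb(\Delta(g)>t)\le2e^{-t^2/2}$. Hence $\E e^{\Delta(g)^2/4}\le C$.

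Form $\bar w$ from $w_0$ by moving each row of $W^L$ to a nearest zero of $X$ and setting $a=0$. The rows and $a_0$ are independent, so $\E e^{\norm{\bar w-w_0}^2/4}\le C^m$. By Markov's inequality, $\norm{\bar w-w_0}\le C_3\sqrt m$ except with probability $e^{-m}$.

Since $a=0$ at $\bar w$, the outputs and the gradients of all hidden layers vanish there. The remaining gradient is $\nabla_a\gL=-\sum_iy_iu_i^L(\bar w)$, which is zero by construction. So $\bar w$ is a critical point with loss $nY^2/2$.

\emph{No nearby zero.} Let $U^l=[u_1^l,\dots,u_m^l]$ collect the first $m\le n$ samples, so that $\norm{U^0}=1$. For a unit vector $v$, the map $g\mapsto\sum_{i\le m}v_i\tanh\ip g{u_i^{l-1}}$ is odd and $\norm{U^{l-1}}$-Lipschitz. Condition on the lower layers and let $v,v'$ be unit vectors. By Gaussian concentration, $\ip{v'}{U^l(w_0)v}$ is centred and sub-Gaussian with variance proxy $\norm{U^{l-1}(w_0)}^2/m$. A union bound over $1/4$-nets of the two spheres gives $\norm{U^l(w_0)}\le C\norm{U^{l-1}(w_0)}$, except with probability $e^{-m}$.

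So, except with probability $Ce^{-m}$, we have $\norm{U^l(w_0)}\le C$ for all $l\le L$ and $\norm{W_0^l}\le C\sqrt m$ for all $l\ge2$. For $w\in B(w_0,C_3\sqrt m)$ put $E_l=\norm{U^l(w)-U^l(w_0)}_F$. Then $E_0=0$ and
\[
E_l\le m^{-1/2}\Big(\norm{W^l-W_0^l}_F\big(\norm{U^{l-1}(w_0)}+E_{l-1}\big)+\norm{W_0^l}\,E_{l-1}\Big).
\]
By induction $E_L\le C$, and hence $\norm{U^L(w)}\le C$. Therefore
\[
\Big(\sum_{i\le m}f_i(w)^2\Big)^{1/2}\le\norm a\,\norm{U^L(w)}\le C_4\sqrt m
\]
for a constant $C_4$. At a zero of $\gL$ the left side equals $Y\sqrt m$. Taking $Y=C_4+1$ completes the proof.
\end{proof}

\end{document}
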